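# Exponential Lower Bounds for Anonymous Pairwise Comparison and Excess Payoff Dynamics in Discounted Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evolutionary model of Pedroso, Agazzi, Heemels and Salazar, players of a finite-state mean field game revise their policies by comparing discounted payoffs from their current state. Under pairwise comparison protocols, the rest points are exactly the mixed stationary Nash equilibria (MSNE). We ask how long a population needs to approach them. Fix the discount factor and the clock rates. Consider pairwise comparison and excess payoff protocols that are anonymous, i.e., invariant under relabeling of the policies, and $L$-Lipschitz from $\ell_\infty$ to $\ell_1$. For large $p$ and $1\le L\le e^{\sqrt p}$, we construct a game with $p$ states, two actions, no interaction between players, and a unique, strict MSNE. Started from uniformly random policies, all these protocols stay above an explicit level of exploitability for time $e^{\Omega(p)}$. Up to logarithmic factors, the level is $\min\{1,p/L\}^{\min\{1,\gamma\}}$, where $\gamma$ compares revision with discounting, and it is optimal among two-action games without interaction. If either discounting or anonymity is dropped, a protocol with $L=1$ achieves small time-averaged exploitability in polynomial time in games without interaction.

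## I. Introduction

An evolutionary justification of an equilibrium is convincing only if the population gets close to it in a reasonable time. This is a particular concern in dynamic games. There a strategy is a policy, and $p$ states with two actions each already give $2^p$ policies.

Pedroso, Agazzi, Heemels and Salazar developed an evolutionary theory of finite-state mean field games with discounted payoffs [1], following their work on average payoffs [2]. They prove that the rest points of pairwise comparison dynamics are exactly the mixed stationary Nash equilibria (MSNE) [1, Theorems 3 and 4]. They also prove that strict MSNE of irreducible games are locally asymptotically stable under these dynamics [1, Theorem 6]. These results are qualitative. We determine how far they can be made quantitative in the simplest games, where players do not interact.

> With discounting, a revising player evaluates little more than the near future, but replaces the whole policy. If the protocol sees only payoffs, each switch re-randomizes the actions at distant states. We show that this can prevent improvements from accumulating for exponentially long, however cautiously players switch.

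Subsequent work on this model concerns the finite-population approximation [3]. We know of no lower bound on convergence times in terms of the number of states. The closest earlier result is due to Epasto et al. [4]. They show that a rule selecting one of $n$ options with expected loss at most $\delta$ has $\ell_\infty\to\ell_1$ Lipschitz constant $\Omega(\delta^{-1}\log n)$, an order attained by the exponential mechanism [5]. That bound concerns a single choice, and with average payoffs it is overcome by repetition (Theorem 3 below). Our bound survives exponentially many revisions, and has a different exponent when revisions are slow.

The use of symmetry to bound a class of search rules follows the spirit of unbiased black-box complexity [6]. The decay of actions that matter only late is analogous to mutation accumulation in the theory of senescence [7]. Exponential lower bounds are also known for learning in potential games [8], for softmax policy gradient with a growing horizon [9], and for policy iteration [10]. Our setting has no strategic interaction and a fixed discount factor, and in that setting policy iteration is strongly polynomial [11].

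We make three contributions. First, we prove an exponential lower bound for all anonymous pairwise comparison and excess payoff protocols with Lipschitz constant at most $e^{\sqrt p}$. It holds in the mean field model and at every population size. Second, we match the bound up to logarithmic factors in games without interaction. Third, we show that it fails if either discounting or anonymity is removed.

### A. Notation

We write $[x]_+=\max\{x,0\}$, and $\mathbf 1$ for the vector of ones. For a permutation $\pi$ of the indices of a vector $F$, we set $(F\circ\pi)_v=F_{\pi(v)}$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

## II. Model

We use the model of [1] with a single class of unit mass.

### A. Games without Interaction

A game has a set $\mathcal S$ of $p$ states, at most $q\ge2$ actions per state, and a transition kernel $\phi$. Each player acts, and then changes state, at the rings of a Poisson clock of rate $R_{\rm d}$. We call these rings *moves*. The set of deterministic policies is $\mathcal U$, and $n=|\mathcal U|$.

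The game is *interaction-free* if its reward $r(s,a)\in[0,1]$ does not depend on the population. The payoff of $u\in\mathcal U$ from $s_0=s$ is
$$F^s_u=(1-\beta)\,\mathbb E\sum_{k\ge0}\beta^k r(s_k,u(s_k)),\qquad \beta\in(0,1).$$
As in the finite-population payoff of [1], the first term is the reward of the player's next action. We have rescaled payoffs to lie in $[0,1]$.

Let $\mu[s,u]$ be the mass of players in state $s$ using $u$. The *gap* of a policy and the *exploitability* of the population are
$$g^s_u=\max_vF^s_v-F^s_u,\qquad \mathcal E(\mu)=\sum_{s,u}\mu[s,u]\,g^s_u .$$
A distribution $\mu$ is an MSNE exactly when $\mathcal E(\mu)=0$ and each $\mu[\cdot,u]$ is stationary under $u$. It is *strict* if it uses a single policy, which is strictly better than all others from every state.

### B. Evolutionary Decision Model

Each player has an independent revision clock of rate $R_{\rm r}$. When it rings, a player in state $s$ using $u$ switches to $v\neq u$ with probability $\tau_{uv}(F^s-b_s\mathbf 1)$. We set $\tau_{uu}=0$. As in [1, Assumption 2], the switching probabilities sum to at most one. We consider two families of Lipschitz protocols [1], [12].

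- *Pairwise comparison:* $b_s=0$, and $\tau_{uv}(F)>0$ if and only if $F_v>F_u$.
- *Excess payoff:* $b_s$ is the mean payoff of the players in state $s$, and $\tau_{uv}=\tau_v$ for $v\ne u$. Moreover, $\sum_v\tau_v(F)F_v>0$ whenever $F$ has a positive entry.

With $\tau$ evaluated at $F^s-b_s\mathbf 1$, the mean field dynamics are
$$\dot\mu[s,u]=R_{\rm d}\Big(\sum_{s'}\phi(s|s',u(s'))\mu[s',u]-\mu[s,u]\Big)+R_{\rm r}\sum_v\big(\mu[s,v]\tau_{vu}-\mu[s,u]\tau_{uv}\big).\tag{1}$$

### C. Anonymity and Sensitivity

**Definition 1 (Anonymous).** A protocol is *anonymous* if $\tau_{uv}(F\circ\pi)=\tau_{\pi(u)\pi(v)}(F)$ for all $u,v,F$ and all permutations $\pi$ of $\mathcal U$.

**Definition 2 (Sensitivity).** A protocol has *sensitivity at most $L$* if, for all $u$ and all $F,F'\in[-1,1]^n$,
$$\sum_v|\tau_{uv}(F)-\tau_{uv}(F')|\le L\|F-F'\|_\infty .$$

We denote by $\mathcal R(L)$ the class of anonymous pairwise comparison and excess payoff protocols with sensitivity at most $L$. The Smith protocol $\tau_{uv}=[F_v-F_u]_+/n$ lies in $\mathcal R(2)$. The Brown–von Neumann–Nash protocol $\tau_v=[F_v]_+/n$ lies in $\mathcal R(1)$.

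Protocols in $\mathcal R(L)$ need not sample candidates blindly as these two do. They may inspect all $n$ payoffs at each revision, and may make very precise choices with correspondingly small probability.

## III. Exponential Lower Bound

Let $\alpha=R_{\rm d}/(R_{\rm d}+R_{\rm r})$ be the probability that a player's next ring is a move. Both our lower and upper bounds are expressed through
$$\Psi(\delta)=(1-\alpha)\sum_{k\ge0}\alpha^k\min\{1,\delta\beta^{-k}\}.$$
This function is nondecreasing and concave, and $\Psi(\beta^h)=\alpha^h+(1-\alpha)\sum_{k<h}\alpha^k\beta^{h-k}$ for integers $h\ge0$. Set $\gamma=\ln\alpha/\ln\beta$. For $\delta\in(0,1]$, with constants depending on $\alpha$ and $\beta$, it follows that
$$\Psi(\delta)\asymp\begin{cases}\delta^\gamma,&\alpha>\beta,\\ \delta\ln(e/\delta),&\alpha=\beta,\\ \delta,&\alpha<\beta.\end{cases}\tag{2}$$

### A. The Plateau

**Theorem 1.** *Fix $\beta\in(0,1)$, $R_{\rm d},R_{\rm r}>0$ and $\varepsilon\in(0,\frac12)$. There are $c>0$ and $p_0$ with the following property. For all $p\ge p_0$ and $1\le L\le e^{\sqrt p}$, there is an interaction-free game with $p$ states and two actions per state such that:*

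*(i) Every policy induces an irreducible chain. The MSNE is unique and strict, and it attracts every trajectory of every pairwise comparison protocol.*

*(ii) Let $\mu(0)$ be the product of the stationary state distribution and the uniform distribution on policies. For every protocol in $\mathcal R(L)$,*
$$\mathcal E(\mu(t))\ \ge\ \Big(\frac12-\varepsilon\Big)\,\Psi\Big(\min\Big\{\beta,\frac{c\,p}{L\ln(pL)}\Big\}\Big)\qquad\text{for all }0\le t\le e^{cp}.\tag{3}$$

*(iii) For every $N$, bound (3) also holds for the expected exploitability of $N$ players drawn independently from $\mu(0)$.*

*Proof.* The game is given in Section VI and analyzed in Appendix A. ∎

> In this game $\mathcal E(\mu(0))=\frac12$. If $L\le c'p/\ln p$ for a small constant $c'$, the bound in (3) is $(\frac12-\varepsilon)(\alpha+\beta-\alpha\beta)$. With patient players or slow revisions, the population therefore does barely better than coin flipping for exponentially long.

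### B. Fragility of the Rest Points

The equivalence between rest points and MSNE does not survive exponentially rare mutations.

**Corollary 1.** *In the game of Theorem 1, take a pairwise comparison protocol in $\mathcal R(L)$. Let each player also redraw their policy uniformly at a rate $\theta\ge e^{-cp/2}$. The resulting dynamics have a globally attracting rest point $\mu^\theta$. Its exploitability is at least $1-\exp(-e^{cp/2})$ times the bound in (3). The vector field of (1) has $\ell_1$ norm at most $2\theta$ at $\mu^\theta$.*

*Proof.* See Appendix B. ∎

In particular, for $L\le c'p/\ln p$, there are points of constant exploitability at which the vector field of (1) is exponentially small. For these protocols, [1, Theorem 4] thus has no approximate version with polynomial dependence on $p$.

## IV. Tightness

Let $\kappa>0$, and for each $u$ let $\omega_{u\cdot}$ be a positive probability vector on $\mathcal U$. Consider the pairwise comparison protocol
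$$\tau^{\kappa,\omega}_{uv}(F)=\frac{\omega_{uv}e^{\kappa F_v}}{\sum_y\omega_{uy}e^{\kappa F_y}}\,\min\{1,\kappa[F_v-F_u]_+\}.\tag{4}$$
The first factor proposes a policy by the exponential mechanism [5]. The second is the probability of accepting it.

**Theorem 2.** *With $\omega_{uv}=1/n$ and $\kappa=L/3$, protocol (4) lies in $\mathcal R(L)$. In every interaction-free game, from every initial condition, it satisfies*
$$\mathcal E(\mu(t))\le\Psi\Big(\frac{3(1+\ln n)}{L}\Big)+e^{-R_{\rm r}t}.$$

*Proof.* See Appendix C. ∎

For $n=2^p$, the first term exceeds the bound in (3) by a factor $O(\ln(pL))$ at most. To state the consequence, let $\mathcal E^\star(p,L,t)$ be the infimum over $\mathcal R(L)$ of the worst-case exploitability at time $t$. The worst case is taken over initial conditions and over interaction-free games with $p$ states and two actions per state. Combining Theorems 1 and 2 with (2) gives the exact exponent.

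**Corollary 2.** *Fix $\beta$, $R_{\rm d}$, $R_{\rm r}$ and $\lambda\ge0$. There is $c>0$ such that, uniformly for $(\ln p)^2\le t\le e^{cp}$,*
$$\mathcal E^\star(p,p^\lambda,t)=p^{-\min\{1,\gamma\}\,[\lambda-1]_++o(1)}\qquad(p\to\infty).$$

> In the worst case, exponential time gives the same exponent as polylogarithmic time. The exponent deteriorates once $\alpha>\beta$, that is, once $R_{\rm r}<R_{\rm d}(1-\beta)/\beta$. Slow revision, proposed in [1] as a regime for further stability results, is thus the hardest regime for accuracy.

The duration $e^{\Omega(p)}$ is also optimal, apart from the constant in the exponent. Under the Smith protocol, the mass on a policy that is optimal from all states grows at rate $R_{\rm r}\mathcal E(\mu(t))/n$. Hence $\int_0^\infty\mathcal E(\mu(t))\,dt\le n/R_{\rm r}$ in every interaction-free game.

## V. The Role of the Hypotheses

### A. Discounting

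In an irreducible game, the average payoff of a policy does not depend on the initial state [2]. Low sensitivity then causes only a polynomial delay.

**Theorem 3.** *Replace all the vectors $F^s$ in (1) and in $\mathcal E$ by one fixed vector $F\in[0,1]^n$. Let $\varepsilon\in(0,1]$, $\omega_{uv}=1/n$ and $\kappa=(1+\ln n)/\varepsilon$. The protocol $\tau^{\kappa,\omega}/(3\kappa)$ lies in $\mathcal R(1)$, and from every initial condition*
$$\mathcal E(\mu(t))\le\varepsilon+\exp\Big(-\frac{\varepsilon R_{\rm r}t}{3(1+\ln n)}\Big).$$

*Proof.* See Appendix C. ∎

### B. Anonymity

With discounting, it suffices to penalize each changed action. Switching costs are known to accelerate evolution in coordination games [13], by a different mechanism. Here they ensure that, with high probability, a switch lowers the payoff from no state.

**Theorem 4.** *Let $\varepsilon\in(0,1]$, $\vartheta=\varepsilon/(2p^2q)$ and $\kappa=6p\ln(1/\vartheta)/\varepsilon$. Let $\omega_{uv}$ be proportional to $\vartheta^{|\{s:\,u(s)\ne v(s)\}|}$. Then $\tau^{\kappa,\omega}/(3\kappa)$ is a pairwise comparison protocol with sensitivity at most $1$. In every interaction-free discounted game, from every initial condition,*
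$$\frac1T\int_0^T\mathcal E(\mu(t))\,dt\le\varepsilon+\frac{18\,p^2\ln(2p^2q/\varepsilon)}{\varepsilon R_{\rm r}T}.$$

*Proof.* See Appendix D. ∎

This bound does not depend on $\beta$, on $R_{\rm d}$, or on any mixing time.

### C. Imitation

Theorem 1 does not cover imitative protocols, the third family in [1]. They face an elementary obstacle of their own, because they never create a policy.

Let the next state be uniform on $\mathcal S$, and let $r(s,a)=a\in\{0,1\}$. Draw $N\le e^{\varepsilon^2p}$ initial policies uniformly. By Hoeffding's inequality, with probability at least $1-e^{-\varepsilon^2p}$, none of them plays $1$ in $(\frac12+\varepsilon)p$ or more states. The exploitability then remains at least $\beta(\frac12-\varepsilon)$ forever.

## VI. The Example

We now describe the game of Theorem 1. Set
$$K=\Big\lceil\frac7\varepsilon\Big\rceil,\qquad d=\Big\lceil\frac{6\ln(pL)}{\ln(1/\beta)}\Big\rceil,\qquad D=Kd,\qquad w=\Big\lfloor\frac{p}{2K^2D}\Big\rfloor .$$

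- *States:* There are $K$ *wings*, each consisting of a *corridor* and a *room*. A room consists of $K$ *tracks*. A track consists of $D$ *layers*, of depths $0,\dots,D-1$. A layer has $w$ states. The remaining $p-K^2Dw\ge p/2$ states are divided as evenly as possible among the corridors, each of which is linearly ordered.
- *Actions and reward:* The actions are $0$ and $1$, and $r(s,a)=a$.
- *State transitions:* They do not depend on the action. With probability $p^{-2}$ the player *restarts*, at a uniformly chosen one of the first $D$ states of a uniformly chosen corridor. Otherwise:
  - from a corridor state other than the last, the player goes to the next one;
  - from a layer of depth less than $D-1$, the player goes to a uniform state in the next layer of the same track;
  - from the last state of a corridor, or from a layer of depth $D-1$, the player goes to a uniform state of depth $0$ in a uniformly chosen track of the same wing.

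Each level of the construction defeats one way of using the protocol. Layers are wide, so a revision rarely gets an upcoming layer right. Tracks are long enough that a policy which is good deep inside two tracks is unlikely to be found between restarts. Corridors are so long that a policy which is good on a large share of all layers takes exponential time to find.

## VII. Conclusion

Anonymous pairwise comparison dynamics of bounded sensitivity have the right rest points in discounted games, yet they can stay far from equilibrium for exponentially long. This happens even without interaction and with a strict, globally attracting MSNE. The same lower bound holds for anonymous excess payoff protocols. In games without interaction, the attainable accuracy is governed by $p/L$ and by the speed of revision relative to discounting. A protocol that can tell which policies are close to the current one escapes the bound.

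Two questions remain open. The first is whether the factor $\ln(pL)$ between Theorems 1 and 2 can be removed. The second is how much is gained by combining imitation with the creation of new policies, since the population can then store what individuals forget.

## Appendix

### A. Proof of Theorem 1

Throughout, constants depend only on $\varepsilon,\beta,R_{\rm d},R_{\rm r}$, and $p$ is large in terms of them. Since $L\le e^{\sqrt p}$, we have $D=O(\sqrt p)$ and $w=\Omega(p/\ln(pL))=\Omega(\sqrt p)$. Each room has $KDw\ge p/(3K)$ states, and each corridor has at least $D+p/(3K)$ states.

The state chain is irreducible, and
$$F^s_u=\sum_j\iota(s,j)\,u(j),\qquad \iota(s,j)=(1-\beta)\sum_{k\ge0}\beta^k\,\mathbb P(s_k=j\mid s_0=s)>0 .$$
Thus $u^\star\equiv1$ is the unique optimal policy from every state, with payoff $1$. The MSNE is therefore unique and strict. Under a pairwise comparison protocol, (1) is the forward equation of a finite Markov chain. In that chain, $u^\star$ is adopted at a positive rate from every other policy and is never abandoned. This proves (i).

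The *distance* from $s$ to a set is the least number of moves in which the set can be reached. A move ends at a given room state with probability at most $1/w$. Hence, if a layer $B$ is at distance at least $k\ge1$ from $s$,
$$\iota(s,j)\le\beta^k/w\qquad(j\in B).\tag{5}$$
A room $R$ outside the wing of $s$ is at distance at least $p/(3K)$, so
$$\sum_{j\in R}\iota(s,j)\le\beta^{p/(3K)}.\tag{6}$$

Let $v^j$ denote the policy $v$ with its action at $j$ flipped. Put $\xi=L\beta^{p/(3K)}+2^{1-p/(3K)}=e^{-\Omega(p)}$.

**Lemma 1.** *Fix a protocol in $\mathcal R(L)$. Let $P(v)=\tau_{uv}(F^s-b\mathbf 1)$, with $b\in[0,1]$, be the switching probabilities at some revision. Then, for every state $j$,*
$$\sum_v|P(v)-P(v^j)|\le L\,\iota(s,j)+2\xi .$$

*Proof.* For a permutation $\pi$ that fixes $u$, Definitions 1 and 2 give
$$\sum_v|P(v)-P(\pi(v))|\le L\max_v|F^s_v-F^s_{\pi(v)}|.\tag{7}$$

We first show that $P(v)\le\xi$ for every $v\ne u$. Take a room $R$ outside the wing of $s$. At least $2^{|R|}-1$ policies other than $u$ agree with $v$ outside $R$. Since $P$ has total mass at most one, one of them, $v'$, satisfies $P(v')\le2^{1-|R|}$. Applying (7) to the transposition of $v$ and $v'$, and using (6), gives $P(v)\le\xi$.

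Now apply (7) to the permutation that fixes $u$ and $u^j$ and sends every other $v$ to $v^j$. The right side is at most $L\iota(s,j)$. The two terms $v\in\{u,u^j\}$ in the sum of the lemma add $2P(u^j)\le2\xi$. ∎

We say that a policy $v$ *fits* a set $B\subseteq\mathcal S$ if $\sum_{j\in B}v(j)\ge(\frac12+\frac1K)|B|$.

**Lemma 2.** *Let $P$ be a nonnegative measure on $\{0,1\}^{\mathcal S}$ of mass at most one. Suppose that $\sum_v|P(v)-P(v^j)|\le\eta$ for all $j\in B$. Then*
$$P(\{v:v\text{ fits }B\})\le K\eta+2e^{-|B|/(2K^2)}.$$

*Proof.* Put $m=|B|$, $W(v)=\sum_{j\in B}v(j)$ and $T_i=P(W\ge i)$. Sum $P(v)-P(v^j)$ over the pairs $(v,j)$ with $j\in B$, $v(j)=1$ and $W(v)\ge i+1$. Each pair $\{v,v^j\}$ is counted twice in the hypothesis, so
$$(i+1)T_{i+1}-(m-i)T_i\le m\eta/2 .$$
For $(1+\frac1K)\frac m2\le i\le m$, this gives $T_{i+1}\le(1-\frac1K)T_i+\eta$. Iterate from $\lceil(\frac12+\frac1{2K})m\rceil$ to $\lceil(\frac12+\frac1K)m\rceil$, which takes at least $m/(2K)-1$ steps. The resulting bound is $K\eta+(1-\frac1K)^{m/(2K)-1}$, which implies the claim. ∎

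Call a policy *scattered* if it fits layers of depth at least $d$ in two different tracks. Call it *broad* if it fits more than a fraction $2/K$ of all $K^2D$ layers.

**Proposition 1.** *There is $c_1>0$ such that, at any revision in any state $s$, the probability of switching to a policy that*

*(a) fits the layer $k\ge1$ steps ahead on the track of $s$, if there is one, is at most $KL\beta^k/w+p^{-6}$;*

*(b) is scattered is at most $2p^{-5}$;*

*(c) is broad is at most $e^{-c_1p}$.*

*A uniformly random policy is also broad with probability at most $e^{-c_1p}$.*

*Proof.* By Lemmas 1 and 2 and (5), the probability of switching to a policy that fits a given layer at distance at least $k\ge1$ is at most
$$KL\beta^k/w+2K\xi+2e^{-w/(2K^2)}\le KL\beta^k/w+p^{-6}.$$
The layer in (a) is at distance $k$, which proves (a).

A scattered policy fits a layer of depth at least $d$ on a track that does not contain $s$. There are at most $p$ such layers, each at distance at least $d$. Since $KL\beta^d/w\le p^{-6}$, (b) follows.

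A broad policy fits more than $2KD$ layers, and hence $KD$ layers outside the wing of $s$. It fits their union, which has at least $p/(3K)$ states. By (6) and Lemma 1, Lemma 2 applies to any such union with $\eta=3\xi$. A union bound over the choice of layers gives
$$2^{K^2D}\big(3K\xi+2e^{-p/(6K^3)}\big)\le e^{-c_1p},$$
because $D=O(\sqrt p)$. The same argument applies to the uniform distribution, with $\eta=0$. ∎

We now prove (ii) and (iii) together.

*Step 1: a tagged player.* In the $N$-player model, tag one player. In the mean field model, substitute the functions $b_s(t)$ of the given solution into (1). This gives the forward equation of a time-inhomogeneous Markov chain with law $\mu(t)$, which we take as the tagged player. In both cases, the quantity to be bounded is the expected gap of the tagged player at time $t$.

Extend this player's two clocks to all real times. Revision rings before time $0$ have no effect, so the initial policy is held at all negative times. Drive the moves by independent random choices indexed by $\mathbb Z$, with move $1$ the first after time $0$. Since restarts erase the past, this defines a stationary sequence $(s_i)$, where $s_i$ is the state after move $i$. Between moves $i$ and $i+1$, we say that the player is at *index* $i$.

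The clocks and the random choices do not depend on any policy. Hence Proposition 1 applies to each revision conditionally on all of them and on the past.

*Step 2: the clocks.* Fix $t$, and let $u$ be the policy held at time $t$. Let $G$ be an independent variable with $\mathbb P(G=k)=(1-\beta)\beta^k$ for $k\ge0$. Let $M$ be the index at time $t$, plus $G$. The expected gap is then $\mathbb P(u(s_M)=0)$.

Let $A$ be the number of moves between the last revision ring before $t$ and time $t$. Read backward from $t$, the rings are independently moves with probability $\alpha$. Therefore $\mathbb P(A=k)=(1-\alpha)\alpha^k$.

Let $h\ge1$ be the least integer with
$$\beta^h\le\frac{\alpha(1-\beta)w}{K^2L},\tag{8}$$
and let $H$ be the event $\{A+G\ge h\}$. Then
$$\mathbb P(H)=\mathbb E\,\beta^{[h-A]_+}=\Psi(\beta^h)\ge\beta^h .$$
By minimality of $h$, for some $c_2>0$,
$$\beta^h\ge\min\Big\{\beta,\frac{c_2\,p}{L\ln(pL)}\Big\}\ge e^{-\sqrt p}.\tag{9}$$

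Let $\nu_k$ be the number of revision rings before $t$ at index $M-k$, and let $\nu$ be the number of revision rings in $[0,t]$. On $H$ we have $\nu_k=0$ for $k<h$. Read backward from $t$, the numbers of revision rings at successive indices are independent and geometric. They have mean $(1-\alpha)/\alpha$, and mean $1/\alpha$ when conditioned to be positive. The value of $A$ only identifies the first positive one. Together with $\mathbb E\nu=R_{\rm r}t$ and (9), this gives
$$\mathbb E[\nu_k\mid H]\le1/\alpha,\qquad \mathbb E[\nu\mid H]\le R_{\rm r}t\,e^{\sqrt p}.\tag{10}$$

*Step 3: the target layer.* Condition on values of the clocks and of $G$ for which $H$ holds. Let $u_i$ be the policy held at move $i$ or at time $t$, whichever is earlier. Then $u_i$ is independent of the random choices at moves $i,i+1,\dots$. Also $u=u_M$, because $\nu_0=0$.

Let $I\le M$ be the last move up to $M$ that is a restart. We have $p\le M-I\le p^3$ except with probability at most $1/p+e^{-p}$. Condition also on such a value of $I$. This restricts only the restart decisions at moves $I,\dots,M$.

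The state $s_M$ now lies in some layer $B$. Let $J\in(I,M]$ be the last move up to $M$ that ends at depth $0$. It is determined by $s_I$. The construction has three consequences.

- The wing and the corridor position chosen at move $I$ are uniform, the latter among $D$ consecutive values. So the room and the depth of $B$ are jointly uniform and independent of $u_I$.
- The track chosen at move $J$ is uniform within the room, given $s_I$, $u_I$ and $u_J$. In particular, $B$ is uniform among all layers and independent of $u_I$.
- Given $B$ and $u$, the state $s_M$ is uniform on $B$.

By the last of these,
$$\mathbb P(u(s_M)=1)\le\tfrac12+\tfrac1K+\mathbb P(u\text{ fits }B).$$

*Step 4: the last switch.* We split the event that $u$ fits $B$ according to the index of the last switch before $t$.

First, suppose that this index is $M-k\ge J$. Then $h\le k<D$, and the adopted policy fits the layer $k$ steps ahead on the same track. By Proposition 1(a), this has probability at most
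$$\sum_{h\le k<D}\nu_k\big(KL\beta^k/w+p^{-6}\big).$$

Second, suppose that the index lies in $[I,J)$, so that $u=u_J$. Then one of three events occurs:

- a switch at an index in $[M-p^3,M)$ produced a scattered policy;
- $B$ has depth less than $d$;
- $u_J$ is not scattered, and fits a layer of depth at least $d$ on the track chosen at move $J$.

A policy that is not scattered fits such layers on at most one track. The total probability is therefore at most
$$2p^{-5}\sum_{1\le k\le p^3}\nu_k+\frac1K+\frac1K .$$

Third, suppose that the index is less than $I$, or that no switch occurred. Then $u=u_I$. Either some policy held during $[0,t]$ was broad, or $u_I$ is not broad and fits $B$. This has probability at most $(1+\nu)e^{-c_1p}+2/K$.

Adding these bounds and averaging with (10) gives
$$\mathbb P(u(s_M)=1\mid H)\le\frac12+\frac5K+\frac{KL\beta^h}{\alpha(1-\beta)w}+O\Big(\frac1p\Big)+\big(1+R_{\rm r}te^{\sqrt p}\big)e^{-c_1p}.$$
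By (8), the third term is at most $1/K$. For $t\le e^{c_1p/2}$, the last two terms sum to at most $1/K$. Since $7/K\le\varepsilon$,
$$\mathbb P(u(s_M)=0)\ge\big(\tfrac12-\varepsilon\big)\Psi(\beta^h).$$
With (9), this proves (ii) and (iii) for $c=\min\{c_1/2,c_2\}$. ∎

### B. Proof of Corollary 1

For a pairwise comparison protocol, (1) is linear, say $\dot\mu=Q\mu$. With mutations, the dynamics are the forward equation of an irreducible finite chain. They therefore have a unique rest point, which attracts all trajectories.

Let $\mu(t)$ be the solution in Theorem 1, and set $\mu^\theta=\int_0^\infty\theta e^{-\theta t}\mu(t)\,dt$. Integration by parts gives $Q\mu^\theta=\theta(\mu^\theta-\mu(0))$, which has $\ell_1$ norm at most $2\theta$. The state marginal of $\mu^\theta$ is stationary, so the mutation term at $\mu^\theta$ equals $\theta(\mu(0)-\mu^\theta)$. Hence $\mu^\theta$ is the rest point.

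Finally, $\mathcal E$ is linear and nonnegative, and the times $t\le e^{cp}$ carry weight at least $1-\exp(-e^{cp/2})$ in the integral. ∎

### C. Proofs of Theorems 2 and 3

**Lemma 3.** *Protocol (4) has sensitivity at most $3\kappa$. If $u'$ is the policy held after a revision from $(s,u)$, then*
$$\mathbb E\,g^s_{u'}\le\frac{1+\max_v\ln(1/\omega_{uv})}{\kappa}.$$

*Proof.* Let $x_v=\omega_{uv}e^{\kappa F_v}/Z$ be the proposal distribution. Its derivative in a direction $z$ has entries $\kappa x_v(z_v-x^\top z)$. The $\ell_1$ norm of this vector is at most $\kappa$ times the standard deviation of $z$ under $x$, and hence at most $\kappa\|z\|_\infty$. The acceptance probability lies in $[0,1]$ and is $2\kappa$-Lipschitz. This gives sensitivity at most $3\kappa$.

Now let $F=F^s$, with maximizer $v^\star$. Since relative entropy is nonnegative,
$$\kappa\,x^\top F=\ln Z+\sum_vx_v\ln\frac{x_v}{\omega_{uv}}\ge\ln Z\ge\kappa F_{v^\star}+\ln\omega_{uv^\star}.$$
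A proposal $v$ can be rejected only if $F_v-F_u<1/\kappa$. So $F_{u'}\ge F_v-1/\kappa$ in all cases, and the bound follows. ∎

*Proof of Theorem 2.* With uniform weights, (4) is anonymous, so it lies in $\mathcal R(L)$ by Lemma 3. The expected gap just after a revision is at most $\delta=3(1+\ln n)/L$.

The optimal value $V^s=\max_vF^s_v$ satisfies the Bellman inequality [14]
$$V^s\ge(1-\beta)r(s,u(s))+\beta\sum_{s'}\phi(s'|s,u(s))V^{s'},$$
and $F_u$ satisfies the same relation with equality. Subtracting gives $g^s_u\ge\beta\sum_{s'}\phi(s'|s,u(s))\,g^{s'}_u$. So each move multiplies the expected gap by at most $1/\beta$.

Condition on the clocks of a tagged player, and define $A$ as in Appendix A. If a revision occurred in $[0,t]$, the expected gap at time $t$ is at most $\min\{1,\delta\beta^{-A}\}$, whose mean is $\Psi(\delta)$. The probability that none occurred is $e^{-R_{\rm r}t}$. ∎

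*Proof of Theorem 3.* Dividing by $3\kappa\ge1$ gives sensitivity at most $1$. It amounts to applying (4) at rate $R_{\rm r}/(3\kappa)$. After the first application, the expected gap is at most $\varepsilon$ by Lemma 3. The gap does not depend on the state, so it never increases afterwards. The probability of no application by time $t$ is $e^{-R_{\rm r}t/(3\kappa)}$. ∎

### D. Proof of Theorem 4

As above, the sensitivity is at most $1$, and (4) is applied at rate $R_{\rm r}/(3\kappa)$. Consider one application from $(s,u)$, with proposal distribution $x$ and outcome $u'$. The normalizing constant of $\omega_{u\cdot}$ is at most $(1+q\vartheta)^p\le e$. Lemma 3 therefore gives
$$\mathbb E\,g^s_{u'}\le\frac{2+p\ln(1/\vartheta)}\kappa\le\frac\varepsilon2 .$$

For a state $j$ with $v(j)\ne u(j)$, let $v^{[j]}$ be the policy $v$ with its action at $j$ reset to $u(j)$. Call $v$ *redundant* if $F^s_{v^{[j]}}\ge F^s_v$ for some such $j$. In that case $x_v\le\vartheta\,x_{v^{[j]}}$. For each $j$, the map $v\mapsto v^{[j]}$ is at most $q$-to-one. Hence the proposal is redundant with probability at most $pq\vartheta=\varepsilon/(2p)$.

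We claim that a proposal $v$ that is not redundant satisfies $F^j_v\ge F^j_u$ at every state $j$. Define
$$a(j)=(1-\beta)r(j,u(j))+\beta\sum_{s'}\phi(s'|j,u(j))F^{s'}_v-F^j_v .$$
Let $y$ be a policy that agrees with $u$ or with $v$ at each state, and let $\phi^y$ be its row-stochastic transition matrix. Subtracting the policy evaluation equations gives, for every state $i$,
$$F^i_y-F^i_v=\sum_{j:\,y(j)\ne v(j)}\big[(\mathrm{Id}-\beta\phi^y)^{-1}\big]_{ij}\,a(j).$$
The inverse has nonnegative entries. Taking $y=v^{[j]}$ and $i=s$ shows that $a(j)<0$ whenever $u(j)\ne v(j)$. Taking $y=u$ then proves the claim.

Let $\Phi(u)=\sum_jg^j_u\in[0,p]$, which is unaffected by moves. By the claim, the gaps at states other than $s$ can increase only when the proposal is redundant, and then by at most $p$ in total. Therefore
$$\Phi(u)-\mathbb E\,\Phi(u')\ge g^s_u-\frac\varepsilon2-p\cdot\frac{\varepsilon}{2p}=g^s_u-\varepsilon .$$
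Averaging over $\mu(t)$ gives
$$\frac{d}{dt}\sum_{s,u}\mu[s,u]\Phi(u)\le-\frac{R_{\rm r}}{3\kappa}\big(\mathcal E(\mu(t))-\varepsilon\big).$$
Integrating over $[0,T]$ yields $\frac1T\int_0^T\mathcal E(\mu(t))\,dt\le\varepsilon+3\kappa p/(R_{\rm r}T)$, which is the stated bound. ∎
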